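# Convergence Exponents Add in Semi-Federated Learning: Tight Round–Energy Laws for Convex Linear Models under Uncoded Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-federated learning (SemiFL), a base station (BS) receives gradients aggregated over the air, as in federated learning (FL), and intermediate outputs, as in split learning (SL). We determine, up to constants, the smallest worst-case optimality gap that any BS can reach with $T$ rounds and gradient energy $E$. We consider smooth nonnegative convex losses, linear shallow layers, a large model dimension $Q$, and a feature spectrum with decay exponent $\alpha\ge1$. Gradients are sent uncoded, with one amplitude for all entries and no side information. SemiFL also uploads the outputs and labels of all samples without error, at a cost not counted in $E$. The optimal gap of SemiFL is of order $T^{-(\alpha+2)}+(T+E^{1/(2\alpha+1)})^{-\alpha}$. Its SL part alone attains the order $T^{-\alpha}$. Its FL part alone cannot beat $T^{-2}$, whatever the BS does, unless $E$ reaches $\sqrt Q$ up to a polynomial factor in $T$. Above this threshold, FL matches SemiFL. Hence, with an energy that does not grow with the model, the convergence exponent of SemiFL is the sum of the exponents of its two parts.

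## I. Introduction

Over-the-air computation (AirComp) lets many devices aggregate their gradients in one channel use per model entry, at the price of distortion. Most designs suppress this distortion, which takes energy proportional to the model dimension. Zheng, Tian, Ni, Tian and Zhang [1] proposed a different design. Their SemiFL framework combines AirComp with uploads of the intermediate outputs of the shallow layers. Early in training, it tolerates a large mean squared error and amplifies the received gradient. Their experiments show faster convergence at lower energy.

### A. Motivations

An amplified gradient acts as a larger learning rate, and plain FL can change its learning rate too. Bounds for one algorithm therefore cannot show that the hybrid architecture is needed. *Does SemiFL converge faster than every scheme that uses only one of its two uplinks?*

Tolerating distortion saves energy in each round but may cost additional rounds. *Which combinations of rounds, energy and accuracy are achievable?*

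FL could also try to replace the intermediate outputs by cleaner gradients. *How much energy does that take?*

### B. Related Work

Convergence bounds for particular algorithms were derived for SemiFL in [1], [2] and for over-the-air FL in, e.g., [3], [4]. The authors of [5] proved converses for over-the-air convex optimization with bounded stochastic subgradients. Their rates depend on the dimension, and their model has no intermediate outputs.

Dimension-free guarantees under Gaussian perturbation are known for private linear models [6], [7]. Our energy exponent for $\alpha=1$ is the counterpart of the privacy exponent in [7]. Those works do not determine the number of rounds needed.

Without noise, spectral decay is known to permit rates beyond $T^{-2}$. The authors of [8] gave nearly matching upper and lower bounds for quadratics. Related gains were obtained for matrix games in [9] and for known mismatched geometries in [10], [11]. Our question is when such a gain survives a channel whose signal-to-noise ratio (SNR) per entry tends to zero.

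The authors of [12] proved lower bounds for linear methods whose coefficients are *assumed* not to depend on the objective. We show that, on our hard instances, over-the-air distortion *forces* every BS to behave in this way. The scale $\sqrt Q$ is the classical detection boundary for a Gaussian mean of unknown direction [13]. Our proofs also use Wishart and rotation arguments from [14], [15], the randomized range finder [16], variable projection [17], and the stochastic form of Nesterov's method [18].

### C. Contributions and Organization

All results concern the convex model and the uncoded aggregation of Sections II and III-A. They hold for $Q$ polynomially large in $T$, with constants that depend only on $\alpha$.

- We find the optimal gap of SemiFL for every energy budget. The converse allows arbitrary adaptive power control and arbitrary computation at the BS.
- We show that FL has a phase transition at energy $\sqrt Q$, located up to polynomial factors in $T$. We find its optimal gap on both sides.
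- We give an order-optimal SemiFL algorithm. It uses the intermediate outputs to cancel the sharp directions of the loss, after which the gradient can be amplified by a factor of order $T^\alpha$.

| Uplink | Energy range | Order of the optimal gap |
|---|---|---|
| SL part alone | $E=0$ | $T^{-\alpha}$ |
| FL part alone | $E+T\le c\sqrt Q/T^6$ | $T^{-2}+(1+E)^{-\alpha/(2\alpha+1)}$ |
| FL part alone | $E\ge CT^{4\alpha+12}\sqrt Q$ | $T^{-(\alpha+2)}$ |
| SemiFL | all $E\ge0$ | $T^{-(\alpha+2)}+(T+E^{1/(2\alpha+1)})^{-\alpha}$ |

Section II gives the model, Section III the theorems, and Section IV the algorithms. Section V concludes, and the appendices contain the proofs.

## II. System Model

### A. SemiFL Framework

A BS trains a model $w\in\mathbb R^Q$ with $K\ge2$ devices. Device $k$ holds a set $\mathcal D_k$ of $D$ samples. On sample $i$, the shallow layers produce the intermediate output $J_iw$, where the matrix $J_i$ is private. The label and the remaining layers define a loss $\varphi_i$ of this output. We write

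$$F_k(w)=\frac1D\sum_{i\in\mathcal D_k}\varphi_i(J_iw),\qquad \Sigma_k=\frac1D\sum_{i\in\mathcal D_k}J_i^{\mathsf T}J_i .$$

Their averages over $k$ are $F$ and $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\|h\|_\Sigma^2=h^{\mathsf T}\Sigma h$.

### B. Over-the-Air Gradient Aggregation and Data Uploading

In round $t$, the BS broadcasts one vector $w_t$ without error. Two uplinks are available.

*1) Gradient aggregation.* As in the analysis of [1], channel inversion delivers $\sqrt{\omega_t/\nu_t}\,\nabla F(w_t)$ plus Gaussian noise of variance $\sigma^2/(2\nu_t)$ per entry. Here $\omega_t$ is the power scaling factor and $\nu_t$ is the receive normalizing factor. After rescaling, the BS holds

$$y_t=p_t\nabla F(w_t)+z_t,\qquad p_t=\sqrt{2\omega_t}/\sigma,\tag{1}$$

with independent $z_t\sim\mathcal N(0,I_Q)$. Amplitude distortion, which is set by $\nu_t$, is thus part of the processing at the BS.

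*2) Data uploading.* The BS knows every $\varphi_i$ and receives every $J_iw_t$ without error. The size of this upload does not depend on $Q$. Unlike [1], we let each sample serve both uplinks.

A *SemiFL scheme* uses both uplinks. An *FL scheme* observes only (1). An *SL scheme* is a SemiFL scheme with all $p_t=0$, so it uses forward passes only. In each case $w_t$, $p_t$ and the final model $\hat w\in\mathbb R^Q$ are arbitrary, possibly randomized, functions of the past observations.

### C. Energy Consumption

For effective channel gains bounded above and below, the energy spent on gradients is proportional, up to constants, to

$$\mathcal E=\sum_{t=1}^T\frac{p_t^2}{K}\sum_{k=1}^K\|\nabla F_k(w_t)\|^2 .\tag{2}$$

The average SNR per received entry is at most $\mathcal E/(TQ)$. Keeping it above a constant therefore costs $\mathcal E=\Omega(TQ)$.

## III. Problem Formulation and Convergence Analysis

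### A. Problem Formulation

**Assumption 1.** Each $\varphi_i$ is convex and nonnegative, with a $1$-Lipschitz gradient.

**Assumption 2.** $F(0)\le1$, and $\operatorname{tr}\Sigma_k\le1$ for every $k$.

**Assumption 3.** For a known $\alpha\ge1$, the tail sums satisfy $\tau_m:=\sum_{j>m}\lambda_j\le m^{1-\alpha}$ for all $m\ge1$.

For $\alpha=1$, Assumption 3 follows from Assumption 2. This case contains logistic regression and least squares with features and labels of norm at most one.

Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. The assumptions give $\lambda_j\le Cj^{-\alpha}$ and

$$F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\tfrac12\|h\|_\Sigma^2 .\tag{3}$$

Since $\|\nabla\varphi_i\|^2\le2\varphi_i$, the Cauchy–Schwarz inequality also gives

$$|\langle\nabla F(w),h\rangle|\le\sqrt{2F(w)}\,\|h\|_\Sigma,\qquad \|\nabla F_k\|^2\le2F_k,\qquad F(w)\le2+\|w\|_\Sigma^2 .\tag{4}$$

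Let $F^*=\min_{\|w\|\le1}F(w)$. A scheme has *budget* $E$ if $\mathbb E[\mathcal E]\le E$ on every instance that satisfies Assumptions 1–3. Define

$$\varepsilon_{\rm Semi}(T,E)=\inf\ \sup\ \big(\mathbb E[F(\hat w)]-F^*\big).$$

The infimum is over $T$-round SemiFL schemes with budget $E$, and the supremum is over these instances. Define $\varepsilon_{\rm FL}(T,E)$ and $\varepsilon_{\rm SL}(T)$ in the same way.

### B. Convergence Analysis

We begin with the complete law for SemiFL.

**Theorem 1.** *Under Assumptions 1–3, for $Q\ge CT^3$ and every $E\ge0$,*

$$\varepsilon_{\rm Semi}(T,E)\asymp T^{-(\alpha+2)}+\big(T+E^{1/(2\alpha+1)}\big)^{-\alpha},\qquad \varepsilon_{\rm SL}(T)\asymp T^{-\alpha}.$$

*The upper bounds hold for every $Q$.*

*Proof:* See Appendix A. ∎

Without intermediate outputs, spectral decay no longer reduces the number of rounds.

**Theorem 2.** *Under Assumptions 1–3, if $E+T\le c\sqrt Q/T^6$, then*

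$$\varepsilon_{\rm FL}(T,E)\asymp T^{-2}+(1+E)^{-\alpha/(2\alpha+1)} .$$

*The lower bound $1/(16(2T+1)^2)$ holds even for least squares with a single sample shared by all devices.*

*Proof:* See Appendix B. ∎

**Remark 1.** The hard instances behind the term $T^{-2}$ can be solved exactly from two noise-free gradients. Under distortion, the received vectors still carry useful descent directions. However, their inner products are almost indistinguishable from those of pure noise. The BS can follow these directions but cannot measure its progress, so it cannot adapt to the curvature.

The dependence on $Q$ in Theorem 2 is sharp.

**Theorem 3.** *Under Assumptions 1–3, if $Q\ge CT$ and $E\ge CT^{4\alpha+12}\sqrt Q$, then $\varepsilon_{\rm FL}(T,E)\asymp T^{-(\alpha+2)}$.*

*Proof:* See Appendix C. ∎

**Corollary 1.** *Under Assumptions 1–3, fix a target gap $\varepsilon\le c$ and let $Q\to\infty$, with $T$ and $E$ independent of $Q$. The least number of rounds has order*

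$$\varepsilon^{-1/\alpha}\ \text{ for SL},\qquad \varepsilon^{-1/2}\ \text{ for FL},\qquad \varepsilon^{-1/(\alpha+2)}\ \text{ for SemiFL}.$$

*FL and SemiFL attain these counts with $E\asymp\varepsilon^{-2-1/\alpha}$, and neither can do so with energy of smaller order as $\varepsilon\to0$.*

This follows by solving Theorems 1 and 2 for $T$ and $E$.

**Remark 2.** The theorems quantify the observation in [1] that suppressing distortion wastes energy. For fixed $T$, SemiFL reaches the noise-free order at an SNR per entry of order $1/Q$, and FL reaches it at order $1/\sqrt Q$. Our algorithms use one value of $\omega_t$ in all gradient rounds. Varying it between training regions can therefore improve only the constants of the worst-case gap.

**Remark 3.** The converses place no restriction on the BS, but they do use the transmitter model (1). They do not cover coding, entry-dependent precoding, local training steps, or gradient norms reported on a side channel.

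## IV. Proposed Algorithms

### A. Algorithm for SemiFL

*1) Flattening the loss.* The BS first broadcasts the $n$ columns of a standard Gaussian matrix $Z\in\mathbb R^{Q\times n}$ and stores their intermediate outputs. Once it also has the outputs of a model $x$, it can compute

$$\tilde F(x)=\min_{\xi\in\mathbb R^n}\Big\{F(x+Z\xi)+\tfrac12n^{1-\alpha}\|\xi\|^2\Big\}\tag{5}$$

and the minimizer $\xi(x)$ without further communication. In effect, the BS trains $n$ extra weights on the uploaded outputs. We call a function *$L$-smooth* if it satisfies (3) with $LI$ in place of $\Sigma$.

**Lemma 1.** *Let $n\ge32$. For every $Z$, the function $\tilde F$ is convex, satisfies (3) and $0\le\tilde F\le F$, and has gradient $\nabla\tilde F(x)=\nabla F(x+Z\xi(x))$. With probability at least $1-2e^{-n/32}$, it is $L$-smooth with $L=Cn^{-\alpha}$. Moreover, $\mathbb E[\tilde F(0)]\le F^*+Cn^{-\alpha}$.*

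*Proof:* See Appendix D. ∎

*2) Acceleration under distortion.* Given $L>0$ and positive integers $n$ and $m$, set

$$p^2=\frac{m^{2\alpha+1}}n,\qquad \eta=\min\Big\{\frac1{4L},\frac{m^\alpha}{n^2}\Big\},\qquad a_t=\frac{\eta t}2,\qquad A_t=\sum_{i\le t}a_i .$$

For a function $f$, start from $u_0=v_0=0$ and iterate

$$\begin{aligned}x_t&=(A_{t-1}u_{t-1}+a_tv_{t-1})/A_t, & \hat g_t&=\nabla f(x_t)+z_t/p,\\ v_t&=v_{t-1}-a_t\hat g_t, & u_t&=x_t-(a_t^2/A_t)\hat g_t .\end{aligned}\tag{6}$$

**Lemma 2.** *Let $f\ge0$ be convex and $L$-smooth, satisfy (3), and have $f(0)\le1$. Then $\mathbb E[f(x_t)]\le4$ for $t\le n$, and*

$$\mathbb E[f(u_n)]\le\min_{\|w\|\le1}f(w)+8L/n^2+3m^{-\alpha}.$$

*Proof:* See Appendix E. ∎

**Algorithm 1: SemiFL with amplified gradients**

1. Set $n=\lfloor(T-1)/3\rfloor$ and take $L$ from Lemma 1. Broadcast the columns of $Z$ with zero gradient power.
2. For $t=1,\dots,n$, perform step $t$ of (6) for $f=\tilde F$, using two rounds:
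   - Broadcast $x_t$ with zero power and solve (5). If $\tilde F(x_t)>n^{\alpha+3}$, stop and output $0$.
   - Broadcast $x_t+Z\xi(x_t)$ with amplitude $p$. Divide the received vector by $p$ to obtain $\hat g_t$.
3. Broadcast $u_n$ with zero power. Output $u_n+Z\xi(u_n)$ if $\tilde F(u_n)\le1$, and $0$ otherwise.

**Remark 4.** When the energy suffices for the rate $T^{-(\alpha+2)}$, the learning rate is $\eta\asymp T^\alpha$. Plain gradient descent can diverge on our class as soon as $\eta>2$. The amplification proposed in [1] is thus part of an order-optimal method, and the training at the BS is what keeps it stable.

### B. Algorithm for FL above the Threshold

Above energy $\sqrt Q$, the BS still cannot estimate a gradient, but it can estimate inner products of gradients. Theorem 3 therefore needs a method that uses only inner products and tolerates errors. The following one combines center-of-gravity cuts, accuracy certificates [19], and metric updates on failed steps in the spirit of [9]. It is an auxiliary tool, and we claim no novelty for its noise-free rate.

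**Algorithm 2: One stage, with input $u$ and parameters $\Delta$ and $N$**

Let $\mathsf G=\mathcal N(0,I/N)$ and $M=I$, and let $\mathcal B$ be the whole space. Repeat the following steps.

1. Let $v$ be the mean of $\mathsf G$ conditioned on $\mathcal B$. Query the gradient $g$ at $x=(Nu+v)/(N+1)$. Set $s=\Delta+\langle g,v-x\rangle$ and $q=\|g\|_{M^{-1}}$.
2. If $s\le\Delta/2$, set $u\leftarrow x$ (a *descent*).
3. Otherwise, if $q\le s\sqrt N/2$, intersect $\mathcal B$ with $\{w:\langle g,w-v\rangle\le0\}$ (a *cut*).
4. Otherwise, let $e=M^{-1}g/q$ and query the gradient $g'$ at $x'=x-4N^{-3/2}e$.
   - If $\langle g',e\rangle\ge s\sqrt N/4$, set $u\leftarrow x'$ (a *descent*).
   - If not, set $d=g-g'$ and $M\leftarrow M+dd^{\mathsf T}/\|d\|^2_{M^{-1}}$ (an *update*).

After $6N$ descents, return $u$. If $4N$ cuts occur first, return $\sum_i\pi_ix_i$. Here $\pi$ is a probability vector on the cuts that minimizes $\sum_i\pi_i\langle g_i,x_i\rangle+\|\sum_i\pi_ig_i\|$.

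**Lemma 3.** *Let $f$ be convex and satisfy (3) with $\lambda_j\le Cj^{-\alpha}$. Let $f^*=\min_{\|w\|\le1}f(w)\ge f(0)-1$ and $0<\varepsilon<1$. If all gradient answers have error at most $\varepsilon/800$, a sequence of stages returns $x$ with $f(x)\le f^*+\varepsilon$ after at most $C\varepsilon^{-1/(\alpha+2)}$ queries.*

*Whatever the answers are, the queries and the output have norm at most $11$. They are linear combinations of earlier answers, with coefficients determined by the Gram matrix of those answers.*

*Proof:* See Appendix F. ∎

## V. Conclusion

We determined the optimal trade-off among rounds, gradient energy and accuracy for SemiFL with convex losses, linear shallow layers and uncoded aggregation. With sufficient dimension-free energy, the SL and FL parts have convergence exponents $\alpha$ and $2$, and together they have exponent $\alpha+2$. FL can match this only with energy growing as $\sqrt Q$. The exact dependence of that threshold on $T$ remains open, as does the law when only a fraction of the samples upload their outputs.

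## Appendix A: Proof of Theorem 1

*1) Achievability.* The output $0$ has gap at most $1$, so we may assume $T\ge C$. With $n=T$, the SL scheme that outputs $Z\xi(0)$ has gap at most $CT^{-\alpha}$ by Lemma 1.

Now consider Algorithm 1, and call $Z$ *good* if $\tilde F$ is $L$-smooth. For good $Z$, Lemma 2 and Markov's inequality bound the probability of stopping by $4n^{-\alpha-2}$. The output always has loss at most $1$. If there is no stop, its loss is also at most $\tilde F(u_n)$. Since $0\le\tilde F\le F$,

$$\mathbb E[F(\hat w)]\le F^*+Cn^{-\alpha-2}+3m^{-\alpha}+2e^{-n/32}.$$

By (4), iteration $t$ uses energy at most $2p^2\tilde F(x_t)$. Hence

$$\mathbb E[\mathcal E]\le2np^2\big(4+2n^{\alpha+3}e^{-n/32}\big)\le Cm^{2\alpha+1}.$$

For $E\ge C$, take $m\asymp E^{1/(2\alpha+1)}$. The better of the two schemes gives the upper bound.

*2) Converse for rounds.* We prove the bound $cT^{-(\alpha+2)}$ for $Q\ge CT$, even with noise-free gradients.

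Let $d=C_0(T+2)$ for a large integer $C_0$. Let $W=G^{\mathsf T}G$, where $G$ is an $m\times d$ standard Gaussian matrix and $m\in\{d-1,d\}$. Let $O$ be an independent Haar orthogonal matrix. Form $x\in\mathbb R^d$ from the first $d-1$ entries of $w$, followed by the constant $\rho=c_0/\sqrt d$. Give every device the least-squares loss

$$F(w)=\tfrac1{18}d^{-\alpha-1}\|OW^{1/2}x\|^2 .$$

The first $d-1$ columns of $\frac13d^{-(\alpha+1)/2}OW^{1/2}$ form $J$, and the last column determines the label. If $\|W\|\le9d$, then $\Sigma$ has rank below $d$ and norm at most $d^{-\alpha}$, so Assumptions 1–3 hold. This event has probability at least $0.99$.

The two values of $m$ behave differently.

- If $m=d-1$, the null direction of $W$ is uniform. For small $c_0$, the last entry of a unit null vector has modulus at least $\rho$ with probability at least $0.9$. In that case $F^*=0$.
- If $m=d$, every $w$ satisfies $x^{\mathsf T}Wx\ge\rho^2/(W^{-1})_{dd}$. The right side has law $\rho^2\chi_1^2$, so it exceeds $\rho^2/100$ with probability at least $0.9$.

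Because $O$ is Haar, the label and the intermediate outputs can be simulated from their inner products. The whole run, including the value $F(\hat w)$, can therefore be simulated from $T+2$ adaptive products with $W$.

We may take these query vectors orthonormal. By the Bartlett decomposition, the first product reveals a $\chi^2_m$ variable and an independent standard Gaussian vector. The remaining Schur complement is an independent, rotation-invariant Wishart matrix with $m-1$ degrees of freedom. By induction, as in [14], the run is a randomized function of independent variables $\chi^2_{m-j}$, $0\le j\le T+1$. This function does not depend on $m$.

The Kullback–Leibler divergence between $\chi_r^2$ and $\chi_{r+1}^2$ is $O(1/r)$. By Pinsker's inequality, the two runs are within total variation $0.1$ when $C_0$ is large.

Thus, for $m=d-1$, the following hold together with probability at least $0.69$: the instance is admissible, $F^*=0$, and $F(\hat w)\ge cd^{-\alpha-2}$. Averaging over the admissible instances with $F^*=0$ proves the bound.

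*3) Converse for energy.* If $E^{1/(2\alpha+1)}\ge T^3$, part 2 already gives the claim. Otherwise, let $m=\lceil C_1(T+E^{1/(2\alpha+1)})\rceil<Q$ with $C_1$ large, and let $\mu=m^{-\alpha}$.

Let $w_0$ be one entry of $w$, and let $\bar w$ collect $m$ other entries. Choose $b_k\in\{-1,0,1\}$ with sum zero and at most one zero. For $\theta\in\mathbb R^m$ and $\ell(x)=\ln(1+e^{-x})$, set

$$F_k(w)=\tfrac13\Big[\tfrac12(w_0-b_k)^2+\tfrac\mu2\|\bar w\|^2+\mu\,\ell(\langle\theta,\bar w\rangle)\Big].\tag{7}$$

These are three samples with outputs $w_0$, $\sqrt\mu\,\bar w$ and $\langle\theta,\bar w\rangle$. Their losses do not reveal $\theta$.

Suppose $\|\theta\|\le1$. Then $\operatorname{tr}\Sigma_k\le1$, $\tau_j\le\mu m\le j^{1-\alpha}$ for $2\le j\le m$, and $\tau_j=0$ for $j>m$. So the instance is admissible. A global minimizer has $w_0=0$ and $\bar w=\beta\theta$, where $\beta=1/(1+e^{\beta\|\theta\|^2})\in[1/4,1/2]$. Strong convexity in $\bar w$ gives

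$$F(w)-F^*\ge\tfrac{\mu}{96}\operatorname{dist}(\theta,\mathbb R\bar w)^2 .\tag{8}$$

The entry $w_0$ alone contributes at least $p_t^2/14$ to (2) in each round. Hence $\mathbb E\sum_tp_t^2\le14E$.

Draw $\theta\sim\mathcal N(0,I/(4m))$. By Markov's inequality, applied twice, both $\|\theta\|\le1$ and $\mu^2\sum_tp_t^2\le m$ hold with probability at least $2/3$.

Round $t$ reveals $\langle\theta,\bar w_t\rangle$ exactly. It also reveals $\theta$ in unit Gaussian noise, with a known coefficient of modulus at most $\mu p_t$. The posterior of $\theta$ is therefore Gaussian, and it is isotropic on the orthogonal complement of $\bar w_1,\dots,\bar w_T$. Its variance there is at least $1/(5m)$ whenever $\mu^2\sum_tp_t^2\le m$.

Removing also the direction of the output leaves at least $m/2$ dimensions. A noncentral $\chi^2$ variable stochastically dominates the central one. So, given such a run, the squared distance in (8) is at least $1/20$ with probability at least $0.9$.

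Altogether, with probability above $1/2$ the instance is admissible and the gap is at least $c\mu$. The gap is nonnegative on these admissible instances, so $\varepsilon_{\rm Semi}\ge cm^{-\alpha}$. The case $E=0$ covers SL. ∎

## Appendix B: Proof of Theorem 2

*1) Achievability and the energy term.* If $E<8$, output $0$. Otherwise, run (6) with $f=F$, $L=1$, $n=T$ and $m=\lfloor(E/8)^{1/(2\alpha+1)}\rfloor$. Lemma 2 gives the stated gap. By (4), the expected energy is at most $8m^{2\alpha+1}\le E$.

For the converse, replace the last two terms in (7) by $\frac\mu2\|\bar w-\theta\|^2$. An FL scheme sees no exact linear measurement of $\theta$, so the posterior is isotropic on all of $\mathbb R^m$. Part 3 of Appendix A then applies with $m=\lceil C_1(1+E)^{1/(2\alpha+1)}\rceil$.

It remains to prove the term $T^{-2}$. Set $n=2T+1$ and $\delta=1/(16n^2)$. For a unit vector $\theta$ and $0<\kappa\le1$, give every device the admissible loss

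$$F(w)=\tfrac\kappa2(\langle\theta,w\rangle-1)^2 .$$

Then $F^*=0$ and $y_t=b_t\theta+z_t$, where $b_t=p_t\kappa(\langle\theta,w_t\rangle-1)$. Also $\mathcal E=\sum_tb_t^2$. Suppose that a scheme with budget $E$ has expected gap below $\delta$ on all these instances.

*2) Reduction to Gram matrices.* Draw a Haar orthogonal matrix $U$. Feed the scheme $U^{\mathsf T}y_t$, and apply $U$ to its broadcasts and its output. This runs the scheme on the instance with direction $U^{\mathsf T}\theta$, so its guarantees are preserved.

Sample $U$ lazily, keeping it defined only on a subspace that contains all vectors the scheme has handled. Given the past, $U$ is Haar between the orthogonal complements of this subspace and of its image. There are two kinds of extension.

- The scheme produces a vector. Its new direction, chosen arbitrarily if there is none, is mapped to a uniform unit vector orthogonal to the image. We use the normalized Gram–Schmidt residual of a fresh $\mathcal N(0,I_Q)$ vector, and list that vector as received with $p=0$.
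- A vector is received. Its normalized residual has a uniform preimage orthogonal to the subspace, which we draw from a private seed.

The image is always spanned by the listed vectors. Relabel them $y_1,\dots,y_n$, and let $\Gamma$ be their Gram matrix. Each broadcast and the output are now linear combinations of earlier $y_j$. Their coefficients, and the amplitudes, depend only on the seed and on the corresponding leading block of $\Gamma$.

*3) The Gram matrix is almost uninformative.* Put $\psi_j=\langle\theta,y_j\rangle=b_j+\zeta_j$, where the $\zeta_j$ are independent standard Gaussians. Then $\Gamma=W+\psi\psi^{\mathsf T}$. The matrix $W$ is the Gram matrix of the noise orthogonal to $\theta$. It is independent of $\zeta$ and has the Wishart density

$$\varrho(W)\propto(\det W)^{Q'/2}e^{-\operatorname{tr}W/2},\qquad Q'=Q-n-2 .$$

Given the seed, $b_j$ is a function of $\psi_1,\dots,\psi_{j-1}$ and of the leading $(j-1)\times(j-1)$ block of $\Gamma$. The change of variables from $(\zeta,W)$ to $(\psi,\Gamma)$ is triangular with unit Jacobian. So $(\psi,\Gamma)$ has density

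$$\varrho(\Gamma-\psi\psi^{\mathsf T})\prod_j\phi(\psi_j-b_j),$$

where $\phi$ is the standard normal density.

Define the *blind experiment* by replacing the first factor with $\varrho(\Gamma)$. In it, $\Gamma$ is drawn first, independently of $\kappa$ and $\zeta$, and $\psi$ follows the same recursion. The logarithm of the true density divided by the blind density is

$$R=\frac{\|\psi\|^2}2-\frac{Q'}2\ln\big(1+\psi^{\mathsf T}W^{-1}\psi\big)\le\frac{\|\psi\|^2\,\big(\|W\|+\|\psi\|^2-Q'\big)_+}{2Q'} .$$

The inequality uses $\psi^{\mathsf T}W^{-1}\psi\ge\|\psi\|^2/\|W\|$ and $\ln(1+x)\ge x/(1+x)$.

In the true experiment, $\mathbb E\|\psi\|^2\le E+n$ and $\mathbb E\|W-(Q-1)I\|_{\rm F}^2\le2n^2Q$. By Markov's inequality, outside an event of probability $\delta/2$,

$$\|\psi\|^2\le64n^2(E+n),\qquad \|W\|\le Q+12n^2\sqrt Q .$$

The hypothesis $E+T\le c\sqrt Q/T^6$ then gives $R\le Cn^4(E+n)/\sqrt Q\le\delta/2$. Hence the total variation distance, which equals $\mathbb E(1-e^{-R})_+$, is at most $\delta$.

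The loss $F(\hat w)$ is a function of $\psi$, $\Gamma$ and the seed. In the blind experiment we therefore have $\mathbb E\min\{F(\hat w),1\}<2\delta$ for every $\kappa$.

*4) A polynomial bound.* In the blind experiment, condition on $\Gamma$ and the seed. All coefficients are now fixed. By induction over the $T$ actual rounds,

$$1-\langle\theta,\hat w\rangle=P(\kappa)+\text{a centered Gaussian},$$

where $\deg P\le T$ and $P(0)=1$. The law of the random polynomial $P$ does not depend on $\kappa$. By symmetry, $F(\hat w)\ge\kappa P(\kappa)^2/2$ with conditional probability at least $1/2$. Thus

$$\mathbb E\min\{\kappa P(\kappa)^2,2\}<8\delta=1/(2n^2).$$

Let $x_j=\cos(j\pi/n)>0$ for $0\le j\le T$. By a union bound, the event that $x_j^2P(x_j^2)^2<2$ for all $j$ has probability at least $1/2$. Let $\bar P$ be the conditional mean of $P$ on this event. Then $\bar P(0)=1$, and Jensen's inequality gives $|x_j\bar P(x_j^2)|<1/n$ for all $j$.

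Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. The odd polynomial $x\bar P(x^2)-(-1)^T\mathsf T_n(x)/n$ alternates strictly in sign at $x_0,\dots,x_T$, and its derivative vanishes at $0$. It therefore has $T$ positive roots, $T$ negative roots, and a triple root at $0$. This is impossible for a nonzero polynomial of degree at most $2T+1$. ∎

## Appendix C: Proof of Theorem 3

The lower bound is part 2 of Appendix A. For the upper bound, we may assume $T\ge C$. Choose $\varepsilon=CT^{-(\alpha+2)}<1$ so that Lemma 3 needs at most $T$ queries. Set $\delta=\varepsilon/800$ and $H_0=C_2\ln T$. Use the smallest constant amplitude $p$ with

$$TH_0\big(36/p+\sqrt Q/p^2\big)\le\delta^2/16 .\tag{9}$$

*1) The scheme.* Write $g_i=\nabla F(w_i)$ and $\hat g_i=y_i/p$. The BS forms

$$\Gamma_{ij}=\langle\hat g_i,\hat g_j\rangle+(\delta^2/8-Q/p^2)\mathbf 1_{i=j}$$

and runs the method of Lemma 3 as if its answers had Gram matrix $\Gamma$. When the method names a point with coefficient vector $\beta$, the BS uses $\sum_i\beta_i\hat g_i$.

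The BS stops and outputs $0$ if $\Gamma$ has an eigenvalue below $\delta^2/16$, if a diagonal entry exceeds $300$, or if $T$ queries do not suffice. Since $\beta^{\mathsf T}\Gamma\beta\le121$, we always have $\|\beta\|\le44/\delta$.

Let $H$ be the maximum, over $i,j\le T$, of

$$1,\qquad\|z_i\|_\Sigma,\qquad\frac{|\langle z_i,g_i\rangle|}{\|g_i\|},\qquad\frac{|\langle z_i,z_j\rangle-Q\mathbf 1_{i=j}|}{\sqrt Q},$$

omitting undefined ratios. The vector $g_i$ is determined before $z_i$, and $\operatorname{tr}\Sigma\le1$. Gaussian concentration and Bernstein's inequality therefore give $\Pr(H>h)\le CT^2e^{-ch}$.

*2) The event $H\le H_0$.* Suppose inductively that $F(w_i)\le146$ for all broadcasts so far. By (4), $|\langle g_i,z_j\rangle|\le18H$ for all $i$ and $j$. By (9), the matrix $\Gamma-(\langle g_i,g_j\rangle)_{ij}$ then has eigenvalues in $[\delta^2/16,3\delta^2/16]$. In particular, neither test on $\Gamma$ stops the run.

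Let $e_i\in\mathbb R^T$ be the rows of the Cholesky factor of this matrix. They have norm at most $\delta/2$ and do not change when rows are appended. The vectors $(g_i,e_i)\in\mathbb R^{Q+T}$ have Gram matrix exactly $\Gamma$, so we may regard them as the answers.

The next point of the method has first component $x=\sum_i\beta_ig_i$, with $\|x\|\le11$. The vector $w$ that the BS uses in its place satisfies

$$\|w-x\|_\Sigma\le44\sqrt T H/(p\delta)\le\delta/2 .$$

Hence $F(w)\le146$ by (4), which continues the induction. Moreover, $\|\nabla F(w)-\nabla F(x)\|\le\|w-x\|_\Sigma\le\delta/2$.

Every answer is thus within $\delta$ of the gradient of $f(x,e)=F(x)$. Lemma 3 applies, and (4) gives $F(\hat w)\le F^*+\varepsilon+9\delta$.

*3) The event $H>H_0$.* Every answer that passes the tests satisfies

$$\|g_i\|^2-2H\|g_i\|/p-H\sqrt Q/p^2\le300 .$$

So $\|\hat g_i\|_\Sigma\le CH$, and all broadcasts and the output have loss at most $CTH^2/\delta^2$. For large $C_2$, the contribution of the event $H>H_0$ to each expected loss is therefore at most $\delta$.

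The expected gap is at most $2\varepsilon$. By (4) and (9), the expected energy is at most $CTp^2\le CT^{4\alpha+12}\sqrt Q$. ∎

## Appendix D: Proof of Lemma 1

Partial minimization preserves convexity, and $\xi=0$ gives $\tilde F\le F$. Let $\gamma=n^{1-\alpha}$ and $g=\nabla F(x+Z\xi(x))$. Optimality gives $Z^{\mathsf T}g+\gamma\xi(x)=0$. By (3), for all $h$ and $\xi'$,

$$\tilde F(x+h)\le\tilde F(x)+\langle g,h\rangle+\tfrac12\|h+Z\xi'\|_\Sigma^2+\tfrac\gamma2\|\xi'\|^2 .\tag{10}$$

Taking $\xi'=0$ shows that $\tilde F$ has gradient $g$ and satisfies (3).

Work in an eigenbasis of $\Sigma$. Let the subscript $1$ denote the first $r=\min\{Q,\lfloor n/16\rfloor\}$ coordinates and the subscript $2$ the rest. The standard bounds on extreme singular values of Gaussian matrices give, with probability at least $1-2e^{-n/32}$,

$$\sigma_{\min}(Z_1)\ge\sqrt n/2,\qquad\|\Sigma_2^{1/2}Z_2\|\le\sqrt{\tau_r}+2\sqrt{n\lambda_{r+1}}\le C\sqrt\gamma .$$

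Take $\xi'=-Z_1^\dagger h_1$. Then $\|\xi'\|\le2\|h\|/\sqrt n$, and the first block of $h+Z\xi'$ vanishes. Both quadratic terms in (10) are at most $Cn^{-\alpha}\|h\|^2$, which proves smoothness.

For the last claim, let $w$ attain $F^*$ and put

$$\xi=Z_1^\dagger w_1+\frac{(I-Z_1^\dagger Z_1)Z_2^{\mathsf T}w_2}{n-r}.$$

Then $Z_1\xi=w_1$ and $\mathbb E[Z_2\xi]=w_2$. We use the identities $\mathbb E\|Z_1^\dagger w_1\|^2=\|w_1\|^2/(n-r-1)$ and, for a standard Gaussian vector $z$,

$$\mathbb E\|(zz^{\mathsf T}-I)w_2\|_{\Sigma_2}^2=\tau_r\|w_2\|^2+\|w_2\|^2_{\Sigma_2}.$$

They give $\mathbb E\|Z\xi-w\|_\Sigma^2\le C\tau_r/n$, and similarly $\mathbb E\|\xi\|^2\le C/n$. Insert $\xi$ in (5) at $x=0$ and apply (3) at $w$. The linear term has mean zero, so $\mathbb E[\tilde F(0)]\le F^*+Cn^{-\alpha}$. ∎

## Appendix E: Proof of Lemma 2

The idea is to let the comparison point drift with the noise in the flat directions. Let $\Pi$ project onto the top $\min\{m,Q\}$ eigenvectors of $\Sigma$. Fix $w$ and define

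$$\bar w_t=w-\frac1p\sum_{i\le t}a_i(I-\Pi)z_i,\qquad d_t=\|v_t-\bar w_t\| .$$

Write $g_t=\nabla f(x_t)$ and $\eta_t=a_t^2/A_t\le\min\{\eta,a_t\}$. Let $\mathbb E_t$ denote expectation over $z_t$. Convexity gives

$$A_tf(x_t)\le A_{t-1}f(u_{t-1})+a_tf(\bar w_{t-1})+a_t\langle g_t,v_{t-1}-\bar w_{t-1}\rangle .$$

The vector $v_t-\bar w_t$ has increment $-a_t(g_t+\Pi z_t/p)$, so

$$\tfrac12\mathbb E_td_t^2\le\tfrac12d_{t-1}^2-a_t\langle g_t,v_{t-1}-\bar w_{t-1}\rangle+\tfrac12a_t^2\big(\|g_t\|^2+m/p^2\big).$$

Apply $L$-smoothness to the step along $g_t+\Pi z_t/p$, and apply (3) to the remaining, independent noise. This gives

$$\mathbb E_tf(u_t)\le f(x_t)-\tfrac12\eta_t\|g_t\|^2+\frac{\eta_t^2(Lm+\tau_m)}{2p^2}.$$

Multiply the last inequality by $A_t$ and add the other two. For $V_t=A_tf(u_t)+d_t^2/2$, we obtain

$$\mathbb E_tV_t\le V_{t-1}+a_t\Big[f(\bar w_{t-1})+\frac{ma_t}{p^2}+\frac{\tau_ma_t^2}{2p^2}\Big].$$

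By (3), $\mathbb Ef(\bar w_{t-1})\le f(w)+\tau_m\sum_{i<t}a_i^2/(2p^2)$. Since $na_n\le m^\alpha/2$ and $np^2=m^{2\alpha+1}$, the bracket has expectation at most

$$f(w)+\frac{ma_n}{p^2}+\frac{\tau_mna_n^2}{2p^2}\le f(w)+m^{-\alpha}.$$

Summing and using $A_t\ge\eta t^2/4$ yields

$$\mathbb Ef(u_t)\le f(w)+\frac{2\|w\|^2}{\eta t^2}+m^{-\alpha}.$$

The case $t=n$ is the claimed rate. The case $w=0$ gives $\mathbb Ef(u_t)\le2$. Finally, convexity and $\|g_t\|^2\le2Lf(x_t)$ give

$$\mathbb E_tf(u_t)\ge f(x_t)-\eta_t\|g_t\|^2\ge f(x_t)/2 .$$

Hence $\mathbb Ef(x_t)\le4$. ∎

## Appendix F: Proof of Lemma 3

We use two published facts.

- Under a log-concave density, each side of a hyperplane through the mean has probability at least $1/e$ [20].
- Under a centered Gaussian measure, an intersection of symmetric slabs has probability at least the product of their probabilities [21].

Start from $u=0$ and run stages with $\Delta=1/4,1/8,\dots$, ending with the first $\Delta\le\varepsilon/2$. The gradient error is then at most $\delta:=\Delta/200$ in every stage. We show that a stage reduces the gap from $4\Delta$ to $2\Delta$.

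Let $\lambda=\Delta^{\alpha/(\alpha+2)}$. Let $S$ have the eigenvectors of $\Sigma$ and the eigenvalues $\max\{\lambda_j/\lambda,1\}$. Then $\ln\det S\le C\lambda^{-1/\alpha}$. Choose $N=\lceil C\Delta^{-1/(\alpha+2)}\rceil$ so that $N\ge\ln\det S$ and $N^2\ge144\lambda/\Delta$.

*1) Norms and coefficients.* The first fact gives $\mathsf G(\mathcal B)\ge e^{-4N}$. By Jensen's inequality,

$$e^{N\|v\|^2}\le\mathbb E_{\mathsf G}\big[e^{N\langle v,w\rangle}\mid w\in\mathcal B\big]\le e^{4N+N\|v\|^2/2},$$

so $\|v\|\le3$. If $\|u\|\le11$, then $\|x\|\le11-8/(N+1)$. Since $\|e\|\le\|e\|_M=1$, also $\|x'\|\le11$.

The measure $\mathsf G$ is isotropic, and $M-I$ is built from the answers. Hence all points lie in the span of the answers, with coefficients determined by their inner products.

*2) Descents.* We have $x-u=(v-x)/N$, so convexity gives

$$f(x)\le f(u)+(s-\Delta+14\delta)/N .$$

For a descent in step 4, convexity also gives $f(x')\le f(x)-(s-4\delta)/N$. Either kind of descent lowers $f(u)$ by at least $\Delta/(3N)$. After $6N$ descents, the gap is at most $2\Delta$.

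*3) Updates.* At an update, $\beta:=\langle d,e\rangle>\Delta\sqrt N/8$ and $\|d\|_{M^{-1}}\ge\beta$. Since $\Sigma\preceq\lambda S$, co-coercivity of $\nabla f$ yields

$$\|d\|_{S^{-1}}\le\sqrt{4\lambda N^{-3/2}(\beta+2\delta)}+2\delta\le0.57\beta .$$

Here we used $4\lambda N^{-3/2}\le2\beta/9$ and $2\delta\le0.08\beta$. So the normalized vector $d/\|d\|_{M^{-1}}$ has squared $S^{-1}$-norm at most $1/3$.

Each update doubles $\det M$. After $U$ updates, $I\preceq S$ and Hadamard's inequality give

$$2^U=\det M\le(4/3)^U\det S .$$

Thus $U\le2.47N$ and $\det M\le e^{1.72N}$.

*4) Cuts.* Suppose that, after $4N$ cuts, some $w$ with $\|w\|\le1$ satisfies $\langle g_i,x_i-w\rangle\ge\Delta$ at every cut. Then $\mathcal B$ contains $w+\mathcal C$, where

$$\mathcal C=\{h:|\langle g_i,h\rangle|\le s_i\text{ for all cuts }i\}.$$

By symmetry of $\mathcal C$, we have $\mathsf G(w+\mathcal C)\ge e^{-N/2}\mathsf G(\mathcal C)$.

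For the final $M$, the density of $\mathsf G$ is at least $(\det M)^{-1/2}$ times that of $\mathcal N(0,M^{-1}/N)$. Under the latter measure, $\langle g_i,h\rangle$ has standard deviation at most $s_i/2$, because $M$ only increases. The second fact gives

$$\mathsf G(\mathcal B)\ge e^{-N/2}\,e^{-0.86N}\,0.95^{4N}>e^{-1.6N}.$$

All $g_i$ are nonzero, so the first fact gives $\mathsf G(\mathcal B)\le(1-1/e)^{4N}<e^{-1.8N}$. This is a contradiction.

By the minimax theorem, the chosen $\pi$ therefore satisfies $\sum_i\pi_i\langle g_i,x_i-w\rangle\le\Delta$ on the unit ball. By convexity, the returned point has gap at most $\Delta+12\delta\le2\Delta$.

A stage makes at most $21N$ queries. Summing the geometric series over the stages gives $C\varepsilon^{-1/(\alpha+2)}$. ∎
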